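# On the Cost of Entailment Nogoods for Hybrid MKNF Knowledge Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conflict-driven solver for Hybrid MKNF Knowledge Bases justifies its entailment and loop nogoods by asking whether a set of atoms entails an atom under the ontology. We study the worst-case number N(n) of answers needed to refute a knowledge base with n individuals. The first-order ontology and the predicates it shares with the rules are fixed, all shared ground atoms are solver variables, and equality is not built in. We prove that if N(n) is at most exponential, then it equals kⁿ up to a polynomial factor for an *integer* k, which we characterize. Every positive integer occurs, and one procedure attains the bound without reading the ontology. For a class containing all ALCHI TBoxes, the only alternative is that N(n) ≥ n^((1−o(1))n) for infinitely many n, and this gap is sharp. We also show that pruning nogoods with the ontology dependency graph, in the presence of inconsistency, can produce any rational base greater than one.

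## 1 Introduction

Many applications need both a terminology, read under the open-world assumption, and rules with exceptions. Hybrid MKNF Knowledge Bases (HMKNF-KBs) provide both, and let each use the conclusions of the other (Motik and Rosati 2010).

Kinahan et al. (2024) brought conflict-driven solving (Gebser et al. 2012) to this formalism. Their solver works for any decidable ontology language because it does not inspect the axioms. It calls a reasoner, and records the answers as positive and negative *entailment nogoods* and in the side conditions of *loop nogoods*. These families are very large, so they are generated on demand.

In applications the ontology usually stays fixed while the data grow. We therefore ask: *for a fixed ontology, how fast can the number of indispensable answers grow with the number of individuals?* Exponential and factorial lower bounds are known for particular problems in satisfiability modulo theories (Hadarean et al. 2015), and compact descriptions of entailment are known for DL-Lite (Eiter et al. 2014). To our knowledge, the possible growth rates have not been classified.

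We show that two properties of the ontology govern the answer. Its *rank* counts how many kinds of individuals a maximal non-entailing set can tell apart. It is *local* if every failure of saturation is visible on boundedly many individuals. Under the conventions of Section 2, a local ontology of finite rank $k$ costs $k^n$ answers, up to a polynomial factor. A non-local ontology of finite rank costs $n^{(1-o(1))n}$ answers or more for infinitely many $n$. An ontology of infinite rank costs more than every exponential.

Section 3 states this classification, and Sections 4 and 5 prove it. The lower bounds apply to refutations built from these nogoods, and to all solvers that see the ontology only through atomic entailment queries. Section 6 treats description logics and the dependency graph.

## 2 Preliminaries

**Ontologies and Interfaces:**

An *ontology* $\mathcal O$ is a satisfiable finite set of first-order sentences. Equality, if needed, is an ordinary predicate axiomatized inside $\mathcal O$. We fix a nonempty set $\Sigma$ of its predicates, the *interface*, which rules may use. Let $r\ge1$ bound their arity, and let $C$ be the set of constants of $\mathcal O$. Asymptotic notation hides constants that depend on $\mathcal O$ and $\Sigma$.

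Further individuals are named by positive integers. For a finite set $W$ of them, $X_W$ is the set of ground $\Sigma$-atoms over $C\cup W$. We write $X_W^\bot=X_W\cup\{\bot\}$, $A|_W=A\cap X_W$, and $X_n=X_{[n]}$, where $[n]=\{1,\dots,n\}$.

We abbreviate $OB_{\mathcal O,S}\models p$, that is $\mathcal O\cup S\models p$, to $S\vdash p$. A set $A\subseteq X_W$ is *saturated* over $W$ if it entails no member of $X_W^\bot\setminus A$. Intersections and restrictions of saturated sets are saturated. Every map $f$ on individuals that fixes $C$, injective or not, satisfies

$$S\vdash p\quad\Longrightarrow\quad f(S)\vdash f(p).\tag{R}$$

Indeed, a countermodel for the right side becomes one for the left when each $x$ is interpreted as $f(x)$.

**Hybrid MKNF Knowledge Bases:**

An *$n$-rule base* $\mathcal P$ is a finite ground disjunctive rule base over $C\cup[n]$ with $\mathbf{KA}(\mathcal O)=X_n$. Missing interface atoms can be added in rules that never fire. The other atoms of $\mathcal P$ are *private*: their predicates do not occur in $\mathcal O$.

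The reduct $\mathcal P^I$ deletes the rules whose negative body meets $I$, and the negative bodies of the others. We use the standard description of MKNF models (cf. Motik and Rosati 2010). A set $I$ of atoms is induced by an MKNF model of $(\mathcal P,\mathcal O)$ exactly when

- $I$ satisfies $\mathcal P$ and $I\cap X_n$ is saturated, and
- no $J\subsetneq I$ with $J\cap X_n$ saturated satisfies $\mathcal P^I$.

We call such an $I$ a *model*. A constraint $\leftarrow B$ abbreviates $z\leftarrow B,\neg z$ with $z$ fresh. A knowledge base is *tight* if its dependency graph is acyclic. This graph has edges from rule heads to positive body atoms, together with the edges of the graph $G(\mathcal O)$ recalled in Section 6.2.

**Nogoods:**

Kinahan et al. (2024) use a variable $\beta_{\mathcal O}(p)$ to say that the other true atoms entail $p$. Their set $\Gamma_{\mathcal O}$ of entailment nogoods consists of

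$$\begin{aligned}
\gamma^+(p,S)&=\{\mathbf F\beta_{\mathcal O}(p)\}\cup\{\mathbf Ts\mid s\in S\}&&\text{for }p\in X_n^\bot,\ \ S\setminus\{p\}\vdash p,\\
\gamma^-(p,S)&=\{\mathbf T\beta_{\mathcal O}(p)\}\cup\{\mathbf Fs\mid s\in S\}&&\text{for }p\in X_n,\ \ X_n\setminus(S\cup\{p\})\nvdash p,
\end{aligned}$$

where $S\subseteq X_n$. The other *completion nogoods* depend only on $\mathcal P$ and $X_n$. They enforce the rules and require each true atom to be supported by a rule or by $\beta_{\mathcal O}$. They also include the saturation nogoods $\{\mathbf Fp,\mathbf T\beta_{\mathcal O}(p)\}$, and we count $\{\mathbf T\bot\}$ among them. For tight knowledge bases, the solutions of the completion nogoods correspond to the models (Kinahan et al. 2024, Theorems 1 and 3).

A loop nogood for a set $L$ of atoms and $S\subseteq X_n$ forbids an atom of $L$ to be true when all of $S$ is false and no rule supports $L$ externally. We admit it whenever $X_n\setminus(S\cup L)\nvdash p$ for all $p\in L\cap X_n$.¹ No model $I$ violates it, since $I\setminus L$ would then have a saturated interface part and satisfy $\mathcal P^I$. A *refutation* is a set of completion and loop nogoods with no solution.

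¹ The original condition, that $\bigvee L$ is not entailed, admits fewer nogoods, so our lower bounds cover it. It admits too few for disjunctive ontologies. With $\mathcal O=\{a\vee b\}$ and the rules $a\leftarrow b$ and $b\leftarrow a$, it does not exclude the non-model $\{a,b\}$.

## 3 Certificates, Rank and Locality

### 3.1 Certificates

Loop nogoods can be numerous even without an ontology. To isolate the ontology's contribution, we count the answers on which the nogoods rest. A *query* is a pair $(S,p)$ with $S\subseteq X_n$ and $p\in X_n^\bot$. It asks whether $S\vdash p$.

**Definition 1.** Suppose $(\mathcal P,\mathcal O)$ has no model. A *rival* is any ontology that shares the same predicates with $\mathcal P$. A set of queries is a *certificate* for $\mathcal P$ if $\mathcal P$ has no model under any rival that answers those queries as $\mathcal O$ does. Let $N(n)$ be the maximum, over all $n$-rule bases without a model, of the least size of a certificate.

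The set of all queries is a certificate, so $N(n)$ is finite.

**Proposition 1.** *Suppose $(\mathcal P,\mathcal O)$ has no model.*

1. *If a solver is correct for all ontologies and accesses them only by queries, then the queries it asks on $\mathcal P$ form a certificate.*
2. *A refutation with $e$ entailment nogoods and $\ell$ loop nogoods yields a certificate of size at most $e+\ell|X_n|$.*

*Proof.* (1) The same run is possible under any rival that gives the same answers. (2) Take the queries in the side conditions. The nogoods remain sound under any rival that agrees on these, so a model would give them a solution. ∎

### 3.2 The Classification

**Definition 2.** For $p\in X_W^\bot$, a set $M\subseteq X_W$ is *$p$-maximal* if it is inclusion-maximal with $M\nvdash p$. The members of $W$ that do not occur in $p$ are *free*. Two free individuals are *distinguished* if some atom of $M$ contains exactly one of them and leaves $M$ when that one is replaced by the other. The *rank* of $\mathcal O$ is the supremum, over all $W$, $p$ and $M$, of the number of pairwise distinguished free individuals.

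Every $p$-maximal set is saturated, and the rank is at least 1.

**Definition 3.** A set $A\subseteq X_W$ is *critical* over $W$ if it is not saturated, but $A|_{W\setminus\{x\}}$ is saturated over $W\setminus\{x\}$ for every $x\in W$. The ontology is *local* if critical sets exist only for bounded $|W|$.

Both notions depend on the interface. Every unsaturated set has a critical restriction. An ontology of function-free Horn clauses with all its predicates in $\Sigma$ is local, because an unsaturated set over a nonempty $W$ violates a ground instance of one clause.

**Theorem 1.** *Let $\mathcal O$ and $\Sigma$ be as in Section 2, and let $k$ be the rank.*

1. *If $k$ is finite and $\mathcal O$ is local, then $\Omega(k^n)\le N(n)\le k^n n^{O(1)}$.*
2. *If $k$ is finite and $\mathcal O$ is not local, then for every $\varepsilon>0$ we have $N(n)\ge n^{(1-\varepsilon)n}$ for infinitely many $n$.*
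3. *If $k$ is infinite, then $N(n)^{1/n}\to\infty$.*

*In particular, $\limsup N(n)^{1/n}$ is a positive integer or infinite.*

**Example 1.** Take the single axiom $\exists R.(B_1\sqcap\dots\sqcap B_{k-1})\sqsubseteq B$, with all predicates shared. It is local. A $B(u)$-maximal set omits $B(u)$ and, for each $y$, exactly one of the $k$ atoms $R(u,y),B_1(y),\dots,B_{k-1}(y)$. Free individuals are distinguished exactly when their choices differ. For all other $p$, the only $p$-maximal set is $X_n\setminus\{p\}$. So the rank is $k$, and every positive integer occurs in case 1.

## 4 The Upper Bound

### 4.1 Maximal Sets

Let $M$ be $p$-maximal. Call two free individuals equivalent if transposing them preserves $M$. We refer to the equivalence classes as the *classes* of $M$.

**Lemma 1.** *If the rank $k$ is finite, then in every $p$-maximal set all but $O(1)$ free individuals lie in at most $k$ classes.*

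*Proof.* Call two free individuals *alike* if they are not distinguished. Members of one class are alike.

Conversely, a set $Y$ of at least $r+1$ pairwise alike individuals lies in one class. To see this, let $u,v\in Y$ and $a\in M$. If $a$ contains at most one of $u,v$, then its transpose is in $M$. Otherwise choose $w\in Y$ not occurring in $a$. Replace $u$ by $w$, then $v$ by $u$, then $w$ by $v$. Each step replaces an individual by an absent one that is alike, so the result stays in $M$.

Call a class *large* if it has at least $r+1$ members. Among the free individuals outside large classes, no $r+1$ are pairwise alike and no $k+1$ are pairwise distinguished. Ramsey's theorem bounds their number.

Suppose members of two different large classes were alike. Permuting inside the classes shows that their whole union is pairwise alike, so it lies in one class, a contradiction. Representatives of the large classes are therefore pairwise distinguished, and there are at most $k$ of them. ∎

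Number the classes of $M$. The *pattern* of an atom records its predicate, which arguments are equal, and for each argument either its class number or, if it is not free, its name. Atoms with the same pattern differ by a permutation inside the classes. Hence $M$ consists of all atoms whose patterns occur in it.

The *shape* of $M$ consists of $p$, the number of classes, and the set of these patterns. For finite rank $k$, Lemma 1 leaves finitely many shapes, up to renaming the arguments of $p$. There are $n^{O(1)}$ ways to choose $p$ and the small classes, and at most $k^n$ ways to fill the large ones. This proves the following.

**Lemma 2.** *If the rank $k$ is finite, there are at most $k^n n^{O(1)}$ pairs $(M,p)$ such that $M\subseteq X_n$ is $p$-maximal.*

For instance, an asymmetric relation has infinite rank, since its $\bot$-maximal sets are the $2^{\binom n2}$ tournaments.

The next lemma is needed in Section 5.3. To *enlarge* $M$, add new individuals to some classes and take all atoms with the patterns of $M$. The result contains $M$ and is preserved by permutations inside the enlarged classes.

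**Lemma 3.** *If the rank is finite, there is a constant $c$ with the following property. If a $p$-maximal set is enlarged only in classes of size at least $c$, then the result does not entail $p$.*

*Proof.* Fix a shape. By (R), whether the set built from its patterns entails $p$ depends only on the vector of class sizes. The entailing vectors form an upward closed set, which has finitely many minimal elements by Dickson's lemma. Let $c$ bound their entries over all shapes. A minimal entailing vector below the enlarged vector would also lie below the original one, which is impossible. ∎

### 4.2 Answering Queries

Algorithm 1 can be placed between any solver and the reasoner. It keeps a store of valid ground Horn clauses and a store of pairs $(M,p)$, both of which persist between calls. It is not told the axioms, the rank, or the locality bound.

**Algorithm 1:** *Answer*$(S,p)$. Repeat the following steps.

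1. Let $I$ be the closure of $S$ under the stored clauses. If $p\in I$ or $\bot\in I$, return *yes*.
2. If $S\subseteq M$ for a stored pair $(M,p)$, return *no*.
3. Use the reasoner to test whether $I$ is saturated.
4. If it is, extend $I$ greedily to a $p$-maximal set $M$ and store $(M,p)$.
5. If it is not, start from $W=[n]$ and delete individuals as long as $I|_W$ stays unsaturated over $W$. Find $q\in X_W^\bot\setminus I$ with $I|_W\vdash q$, and store $\bigwedge I|_W\supset q$.

**Proposition 2.** *Let $\mathcal O$ be local and of finite rank $k$.*

1. *Algorithm 1 answers any sequence of queries over $X_n$ with at most $k^n n^{O(1)}$ reasoner queries in total. Hence $N(n)\le k^n n^{O(1)}$.*
2. *Some subset of $\Gamma_{\mathcal O}$ of size $k^n n^{O(1)}$ can replace $\Gamma_{\mathcal O}$, for all $n$-rule bases, without changing the solutions of the completion nogoods.*

*Proof.* (1) The answers are correct because the stored information is valid. An iteration that does not return asks $n^{O(1)}$ queries and stores something new. In step 4 the pair is new because step 2 failed. In step 5 the clause is new because $I$ violates it.

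Lemma 2 bounds the number of pairs. The body of each stored clause is critical over its $W$, so locality leaves only $n^{O(1)}$ possible clauses. Finally, pose every query to the algorithm. The reasoner queries it makes then determine all answers, and so form a certificate.

(2) Keep $\gamma^-(p,X_n\setminus(M\cup\{p\}))$ for all $p\in X_n$ and all $p$-maximal $M$. Every negative nogood contains one of these. Also keep $\gamma^+(q,A)$ whenever $A$ is critical over some $W\subseteq[n]$ and entails $q\in X_W^\bot\setminus A$.

Consider a solution of the reduced set, with true interface atoms $I$. If $I$ were unsaturated, a critical restriction would force $\beta_{\mathcal O}(q)$ to be true for a false $q$. So $I$ is saturated. Now suppose $I\setminus\{p\}\vdash p$. Then $I\setminus\{p\}$ has a critical restriction, and the missing atom that it entails can only be $p$. Thus $\beta_{\mathcal O}(p)$ is true, and no positive nogood is violated. ∎

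## 5 The Lower Bounds

### 5.1 Rule Bases and Rivals

Our constructions use a single normal, DL-safe rule base that depends only on $\Sigma$. Only the facts vary. Its first rules guess a function:

$$\begin{array}{ll}
map(x,y)\leftarrow opt(x,y),\neg skip(x,y). & skip(x,y)\leftarrow opt(x,y),\neg map(x,y).\\
def(x)\leftarrow map(x,y). & \leftarrow opt(x,y),\neg def(x).\\
\leftarrow map(x,y),map(x',y'),clash(x,y,x',y'). &
\end{array}$$

Write $map(\bar x,\bar y)$ for the list of atoms $map(x_i,y_i)$. For each $R\in\Sigma$ we add

$$R(\bar x)\leftarrow R_{src}(\bar y),map(\bar x,\bar y).\qquad \leftarrow R_{req}(\bar x),\neg R(\bar x).\qquad \leftarrow R_{ban}(\bar y),map(\bar x,\bar y),R(\bar x).$$

The facts for $opt$ and $clash$ describe a family $F$ of functions. The other facts describe a *source* set $U$, a set of *required* atoms, and a *banned* set $V$. Interface atoms occur in bodies only in constraints. Hence, under any ontology, a model exists exactly when, for some $f\in F$, the set $f^{-1}(U)$ is consistent, entails the required atoms, and entails nothing in $f^{-1}(V)$.

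For a nonempty family $\mathcal T$ of subsets of $X_n$, let $\mathrm{Th}(\mathcal T)$ consist of the ground Horn clauses over $X_n$ that are true in all its members. Under this rival, $S$ entails $p$ exactly when every member of $\mathcal T$ containing $S$ contains $p$. Let $\mathcal S$ be the family of saturated subsets of $X_n$. Then $\mathrm{Th}(\mathcal S)$ answers all queries as $\mathcal O$ does.

### 5.2 Negative Answers

**Proposition 3.** *If the rank is at least the positive integer $k$, then $N(n)=\Omega(k^n)$.*

*Proof.* For $k=1$, fix an atom $q$ and ban it if $\emptyset\vdash q$, or require it otherwise. There is no model, but there is one under some rival. So $N(n)\ge1$.

Let $k\ge2$. Take a $p$-maximal $M\subseteq X_m$ with a set $Z$ of $k$ pairwise distinguished free individuals, and let $n>m$. Let $F$ consist of the $k^{n-m-1}$ functions on $C\cup[n-1]$ that fix $C\cup[m]$ and send everything else into $Z$. Put $J_f=f^{-1}(M)$. Then $M\subseteq J_f$, and $J_f\nvdash p$ by (R).

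We first show that $J_f\cup J_g\vdash p$ for $f\ne g$. Let $f(x)=u\ne v=g(x)$. After exchanging $f$ and $g$ if necessary, there is an atom $a\in M$ that contains $u$ but not $v$, with $a'=a[u\mapsto v]\notin M$. By maximality, $M\cup\{a'\}\vdash p$. Renaming $v$ to $x$ fixes $p$, sends $M$ into $J_g$, and sends $a'$ to $a[u\mapsto x]\in J_f$. The claim follows from (R).

Next we find $q\in X_n$ such that, for all $f$ and all $g\neq f$,

$$\text{(i) } J_f\nvdash q,\qquad \text{(ii) } J_f\cup\{q\}\nvdash\bot,\qquad \text{(iii) } J_f\cup J_g\vdash q.$$

If $p\ne\bot$ and $M\cup\{p\}$ is consistent, take $q=p$. Then (ii) follows from (R).

Otherwise every $J_f\cup J_g$ is inconsistent, so (iii) holds for any $q$. Fix $u,v,a,a'$ witnessing one distinguished pair as above, and put $q=a[u\mapsto n]$. Extending $f$ by $n\mapsto u$ sends $J_f\cup\{q\}$ into $M$, which gives (ii). Extending it by $n\mapsto v$ sends $J_f$ into $M$ and $q$ to $a'$. Since $M$ is saturated, this gives (i).

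Use the rule base with family $F$, source $M$, required atom $q$, and nothing banned. By (i) it has no model. For $f\in F$, delete from $\mathcal S$ the sets that contain $J_f$ but not $q$, and call the result $\mathcal S_f$. Under $\mathrm{Th}(\mathcal S_f)$, the set $J_f$ entails $q$, and it is consistent by (ii). So there is a model, and a certificate must contain a query on which this rival differs from $\mathcal O$.

For such a query $(S,p')$, some deleted set contains $S$ but not $p'$, and no remaining set does. In particular, the least saturated superset of $S$ was deleted, so it contains $J_f$ but not $q$. By (iii), this holds for at most one $f$. Hence $N(n)\ge k^{n-m-1}$. ∎

### 5.3 Positive Answers

For $A\subseteq X_n$, let $\mathrm{Aut}(A)$ be the group of permutations of $[n]$ that preserve $A$.

**Proposition 4.** *If $A$ is inclusion-minimal among the critical sets over $[n]$, then $N(n)\ge n!/|\mathrm{Aut}(A)|$.*

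*Proof.* Let $F$ be all permutations of $[n]$, extended by the identity on $C$. Take source $A$ and banned set $X_n\setminus A$, and require nothing. A model exists exactly when one of the $n!/|\mathrm{Aut}(A)|$ copies of $A$ is saturated. So there is none under $\mathcal O$, but there is one under $\mathrm{Th}(\mathcal S\cup\{A'\})$ for each copy $A'$.

A query $(S,p)$ on which this rival differs from $\mathcal O$ has $S\vdash p$, $S\subseteq A'$ and $p\notin A'$. Suppose the same query serves a copy $A''$. Then $A'\cap A''$ is unsaturated. Its proper restrictions are intersections of saturated sets, so it is critical. Minimality gives $A'=A''$. Thus every copy needs its own query. ∎

Highly symmetric critical sets would have few copies, and could produce intermediate growth rates. We show that finite rank rules them out, using two known results.

- **Sunflower lemma** (Erdős and Rado 1960). For all $t$ and $d$, every sufficiently large family of sets of size at most $t$ has $d$ members whose pairwise intersections are all equal.
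- **Minimal degree bound** (Kempe et al. 2007, Theorem A). If every non-identity element of a permutation group on $n$ points moves at least $t$ points, then the group has order at most $\max\{n^{10n/t},2^{10n}\}$.

**Lemma 4.** *If the rank is finite, then $|\mathrm{Aut}(A)|\le n^{o(n)}$, uniformly over all sets $A$ that are critical over $[n]$.*

*Proof.* Choose $p\in X_n^\bot\setminus A$ with $A\vdash p$. Let $\Pi$ be the subgroup of $\mathrm{Aut}(A)$ fixing the arguments of $p$. Its index is at most $n^r$.

Fix $t$. Call distinct $x,y\in[n]$ *adjacent* if some element of $\Pi$ sends $y$ to $x$ and moves at most $t$ points. This relation is symmetric. We claim that all degrees are at most some $D$ that depends only on $t$, $\mathcal O$ and $\Sigma$.

*Step 1: a sunflower of automorphisms.* Suppose $x$ has very many neighbors $y_i$, with witnesses $\sigma_i(y_i)=x$. Then $x$ does not occur in $p$. By criticality, $A|_{[n]\setminus\{x\}}\nvdash p$. Extend this set to a $p$-maximal $M\subseteq X_{[n]\setminus\{x\}}$. By Lemma 1, $M$ has boundedly many classes.

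Each support contains at most $t$ of the $y_i$, so there are very many distinct supports. With $c$ from Lemma 3, we can keep $\max\{c,r+1\}$ indices such that:

- (a) the support of $\sigma_i$ is $K\cup P_i$, where $K$ and all the $P_i$ are pairwise disjoint, $x\in K$, and $y_i\in P_i$;
- (b) for each $z\in K$, either $\sigma_i(z)$ is the same element of $K$ for all $i$, or $\sigma_i(z)\in P_i$ for all $i$ and these images lie in one class of $M$.

For (a), apply the sunflower lemma and discard the at most $t$ indices with $y_i\in K$. For (b), apply the pigeonhole principle. Call $z\in K$ *inner* in the first case of (b) and *outer* in the second.

*Step 2: mapping $A$ into an enlargement of $M$.* For each outer $z$, add a new individual $z^*$ to the class containing its images. That class has at least $c$ members. By Lemma 3, the enlargement $M^+$ does not entail $p$. Define

$$g(z)=\begin{cases}z&\text{if } z\notin K,\\ \sigma_i(z)&\text{if } z\text{ is inner},\\ z^*&\text{if } z\text{ is outer}.\end{cases}$$

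Let $a\in A$. It has at most $r$ arguments, so it avoids some $P_i$. Then $\sigma_i(a)\in A$ avoids $\sigma_i(y_i)=x$, and therefore $\sigma_i(a)\in M$.

The map $\sigma_i$ fixes the arguments of $a$ outside $K$. Thus $g(a)$ is obtained from $\sigma_i(a)$ by the disjoint transpositions of $\sigma_i(z)$ with $z^*$, for outer $z$. These act inside the enlarged classes, so $g(a)\in M^+$.

Hence $g(A)\subseteq M^+$. Since $g(p)=p$, (R) gives $M^+\vdash p$. This contradiction proves the claim.

*Step 3: counting.* Color $[n]$ with $D+1$ colors so that adjacent points differ. The color-preserving subgroup of $\Pi$ has index at most $(D+1)^n$, and each of its non-identity elements moves more than $t$ points. Therefore

$$|\mathrm{Aut}(A)|\le n^r(D+1)^n\max\{n^{10n/t},2^{10n}\}.$$

As $t$ was arbitrary, the lemma follows. ∎

*Proof of Theorem 1.* Propositions 2 and 3 give case 1. Proposition 3, applied to every $k$, gives case 3. In case 2 there are critical sets over $[n]$ for infinitely many $n$. For those $n$, Proposition 4 and Lemma 4 give $N(n)\ge n!/n^{o(n)}$. ∎

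**Example 2.** Consider the ontology

$$\mathit{Src}\sqsubseteq \mathit{Mid},\qquad \exists R.\mathit{Mid}\sqsubseteq \mathit{Mid},\qquad \mathit{Mid}\sqsubseteq \mathit{Out}.$$

With all predicates shared, it is local. A $\mathit{Mid}(u)$-maximal set is given by a set $Y$ of individuals containing $u$. It omits $\mathit{Src}(y)$ and $\mathit{Mid}(y)$ for $y\in Y$, and all $R$-edges leaving $Y$. An $\mathit{Out}(u)$-maximal set also omits $\mathit{Out}(u)$. So the rank is 2, and $N(n)$ is $2^n$ up to a polynomial factor.

Now remove $\mathit{Mid}$ from the interface. The rank is still 2. However,

$$\{R(1,2),\dots,R(n-1,n),\ \mathit{Src}(n),\ \mathit{Out}(2),\dots,\mathit{Out}(n)\}$$

is a minimal critical set with no nontrivial automorphism, so $N(n)\ge n!$. Conversely, the minimal entailing sets and the maximal non-entailing sets determine all answers. The nontrivial minimal entailing sets correspond to simple paths, of which there are $O(n!)$. Thus $N(n)=\Theta(n!)$, and the exponent in case 2 cannot be improved.

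## 6 Description Logics and the Dependency Graph

### 6.1 Description Logics

**Corollary 1.** *An $\mathcal{ALCHI}$ TBox with $\ell$ subconcepts has rank at most $2^\ell$ under every interface, and its rank is computable. Hence it falls under case 1 or case 2 of Theorem 1.*

*Proof.* Let $M$ be $p$-maximal. Take a model of $\mathcal O\cup M$ that falsifies $p$ and interprets different individuals differently. Keep the arguments of $p$ separate, and merge any other elements that satisfy the same subconcepts. Let a role hold between two blocks if it holds between some of their members.

This standard filtration preserves subconcepts and role inclusions, keeps $M$ true, and keeps $p$ false. By maximality, $M$ is exactly the set of interface atoms true in the quotient. So membership in $M$ depends only on the blocks of the arguments, and distinguished individuals lie in different blocks. This gives the bound $2^\ell$.

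Given pairwise distinguished individuals, retain two individuals from each block, or one if it has only one, including the given ones. Mapping the others to retained members of their blocks sends $M$ into its restriction. By (R), the restriction is again $p$-maximal. Atoms have at most two arguments, so the given individuals remain distinguished. The rank is therefore attained with $n\le2^{\ell+1}+2$. Since entailment is decidable, exhaustive search finds it. ∎

### 6.2 The Dependency Graph

The minimal graph $G(\mathcal O)$ has an edge from $p$ to $b$ if some consistent $S\subseteq X_n\setminus\{p\}$ entails $p$ while $S\setminus\{b\}$ does not. Let $ext(p)$ be the set of such $b$.

If $G(\mathcal O)$ is acyclic, the knowledge bases of Section 5.1 are tight. Propositions 1, 2 and 3 then count entailment nogoods directly.

**Corollary 2.** *Let $\mathcal O$ be local and of finite rank $k$, with $G(\mathcal O)$ acyclic for all $n$. In the worst case, refuting a tight knowledge base by completion nogoods takes between $\Omega(k^n)$ and $k^n n^{O(1)}$ members of $\Gamma_{\mathcal O}$.*

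The solver of Kinahan et al. (2024) has two further sources of nogoods. First, a failed model check blocks one total assignment. This excludes the exhibited model of at most one rival in Section 5, so the lower bounds persist when these nogoods are counted too.

Second, the solver drops literals outside $ext(p)$ from negative nogoods. The resulting $\gamma^-(p,S)$ satisfy $ext(p)\setminus S\nvdash p$, and we call all such nogoods *pruned*. They are sound, because every minimal consistent subset of $X_n\setminus\{p\}$ that entails $p$ lies in $ext(p)$.

If $X_n$ is itself consistent, as it is for every $\mathcal{EL}$ TBox, the same observation shows that pruned nogoods already belong to $\Gamma_{\mathcal O}$. Our bounds then apply unchanged. Without this assumption, the base need not be an integer.

**Proposition 5.** *For all integers $m>l\ge1$, there is a local ontology with acyclic $G(\mathcal O)$ and the following property. When pruned nogoods are allowed, refuting a tight knowledge base by completion nogoods takes between $(m/l)^n$ and $(m/l)^n n^{O(1)}$ entailment nogoods in the worst case.*

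*Proof.* Share the propositions $p,q$ and the unary predicates $B_1,\dots,B_m$. The axioms are Horn clauses saying that:

- no individual has $l+1$ of the $B_i$;
- if $p$ holds, no individual has two of them;
- $q\wedge B_i(x)\supset p$ for each $i$.

Then $ext(p)=X_n\setminus\{p\}$, and $G(\mathcal O)$ has no other edges. A *transversal* contains one atom $B_i(x)$ for each $x$, and a *box* contains $l$ of them for each $x$.

For the lower bound, let tight rules guess a transversal $J$ and require $p$. There is no model. Consider the assignment for this guess whose true interface atoms are $J\cup\{p\}$, with $\beta_{\mathcal O}(p)$ true and the other $\beta_{\mathcal O}$-variables false. It violates only nogoods $\gamma^-(p,S)$ with $J\subseteq ext(p)\setminus S$. The latter set is consistent, so it contains at most $l^n$ of the $m^n$ transversals.

For the upper bound, a random box contains a given transversal with probability $(l/m)^n$. By the union bound, some $\lceil(m/l)^n\,n\ln m\rceil$ boxes cover all transversals. Take the following nogoods:

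- the polynomially many positive nogoods from the proof of Proposition 2(2);
- $\gamma^-(a,\emptyset)$ for each atom $a\ne p$;
- $\gamma^-(p,X_n\setminus\{p,q\})$;
- $\gamma^-(p,ext(p)\setminus U)$ for each chosen box $U$.

As in that proof, the first group enforces saturation and all positive nogoods. If $\beta_{\mathcal O}(p)$ is true, so is $p$, and the true $B_i$-atoms lie in a transversal. The last two groups then force $q$ and some $B_i(x)$ to be true, so $p$ is indeed entailed by the other true atoms. Hence these nogoods can replace $\Gamma_{\mathcal O}$. ∎

## 7 Related and Future Work

The closest lower bounds are those of Hadarean et al. (2015). Their method of non-interfering critical assignments generalizes the exponential "diamond" bounds for DPLL(T), and gives a factorial bound for a concurrency problem. Our rivals are an instance of the same fooling-set idea. What we add is a construction for every ontology, a matching upper bound in the exponential range, and the exclusion of intermediate rates in finite rank. Lifschitz and Razborov (2006) explain a different blowup, that of loop formulas for ordinary programs. We bound the answers behind loop nogoods, and give no upper bound on the number of those nogoods.

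Support sets for external atoms were studied for DL-Lite and $\mathcal{EL}$ by Eiter et al. (2014, 2016), and nogood minimization by Eiter et al. (2018). Our maximal sets are the characteristic models of Kautz et al. (1995). Algorithm 1 is in the spirit of exact learning of Horn theories (Angluin et al. 1992). The filtration in Corollary 1 reflects the link between description logics and finite constraint templates (Bienvenu et al. 2014).

Integer bases and jumps to factorial growth are known for the speeds of hereditary classes (Balogh et al. 2000; Laskowski and Terry 2018). We borrow the use of transposition classes and shapes from that work. Those theorems count all members of a hereditary class, and do not apply to maximal or critical sets, which are not closed under restriction. In Example 1, for instance, there are $2^{\Theta(n^2)}$ saturated sets for every $k$.

Several questions remain. We do not know whether case 2 holds for all large $n$, or whether locality is decidable for $\mathcal{ALCHI}$. We have not classified the rates in infinite rank, or all the rates possible with pruned nogoods. Our lower bounds also do not cover solvers that read the axioms and introduce new variables.

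## 8 Conclusion

For a fixed ontology and a fully grounded interface, the worst-case number of answers needed for a refutation is at most exponential exactly when the ontology is local and has finite rank. The base is then the rank, and a simple cache attains the optimum up to a polynomial factor. Two consequences matter for solver design. No policy for generating these nogoods avoids exponential cost, even for one qualified existential restriction. The choice of interface also matters, since hiding a single concept name can raise the cost from about $2^n$ to $n!$.
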